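# The Efficiency Loss of Diagonally Weighted Least Squares in Gaussian Copula Factor Models with Binary Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Bayesian Gaussian copula factor (BGCF) approach can outperform diagonally weighted least squares (DWLS) in asymptotic variance. We consider complete binary data from pure measurement models with $p$ indicators, loadings bounded away from 0 and 1, bounded thresholds, and factors of comparable size. When the factor correlation matrix is well conditioned, the largest variance ratio has the exact order $1+H$ at every parameter value, where $H$ is the within-factor sum of squares of the loadings and thresholds. For the correlation $c\ge0$ between two factors, the ratio has order $\min\{p,1/(1-c)\}^2$ on an open dense set of item distributions. The ratio can therefore reach order $p^2$, and it never exceeds this order. In an explicit example, no estimator based on marginal tables of fixed order avoids this loss.

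**Keywords:** latent variables; Gaussian copula factor model; limited information; asymptotic efficiency; lower bounds

## 1 Introduction

Factor models for categorical questionnaire data are commonly fitted in stages. One first estimates a latent correlation for each pair of items, and then fits the model to these correlations by diagonally weighted least squares (DWLS). This discards everything beyond the bivariate tables, but simulations suggest that little is lost (Forero and Maydeu-Olivares, 2009).

Cui et al. (2018) proposed the Bayesian Gaussian copula factor (BGCF) approach, which uses whole response patterns. Their experiment on complete ordinal data has 16 equally loaded indicators and moderately correlated factors. There BGCF estimates the loadings somewhat better than DWLS and the interfactor correlations equally well. The authors conclude that DWLS suffers a small loss of accuracy.

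However, one design cannot tell us how large the loss can be or what governs it. We answer both questions up to constant factors, for complete binary data and the regular models of Definition 1.

1. If the factor correlation matrix is well conditioned, the loss is of order one plus the total heterogeneity of the items within factors. It is bounded for identical items and linear in the number $p$ of items when their parameters have a fixed spread.
2. For the correlation $c\ge 0$ between two factors, the asymptotic variance of BGCF has order $(1-c+1/p)^2$. That of DWLS stays of order one on an open dense set of item distributions. The resulting loss reaches order $p^2$, the largest order possible.
3. If each of the two factors has one type of item and the two types differ, this loss affects every estimator based on marginal tables of a fixed order.

Section 2 reviews the model, the estimators and related work. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses their scope. The proofs are in the Appendix.

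## 2 Background

This section fixes the notation and describes what is known about the two approaches.

### 2.1 Gaussian Copula Factor Model with Binary Indicators

Fix $\kappa\in(0,1/4]$ and let $\Xi=[\kappa,1-\kappa]\times[-1/\kappa,1/\kappa]$.

**Definition 1 (Regular Model).** Let $\eta\sim\mathcal N(0,C)$, with $C$ a positive definite $k\times k$ correlation matrix, and let
$$Z_j=\lambda_j\eta_{f(j)}+\sigma_j\epsilon_j,\qquad Y_j=\mathbb 1\{Z_j>\tau_j\},\qquad j=1,\dots,p.$$
Here $\sigma_j^2=1-\lambda_j^2$, the map $f$ from items to factors is known, and the $\epsilon_j$ are standard normal and independent of each other and of $\eta$. The model is *regular* if every item $\xi_j=(\lambda_j,\tau_j)$ lies in $\Xi$ and every factor $q$ has $p_q\ge\max(3,\kappa p)$ items.

In particular $k\le1/\kappa$. We write $\Lambda$ for the loading matrix. An item $\xi=(\lambda,\tau)$ has slope $a=\lambda/\sigma$, intercept $b=\tau/\sigma$, and response curve
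$$m_\xi(t)=\Phi(at-b).$$
Given $\eta$, the $Y_j$ are independent with means $m_j=m_{\xi_j}(\eta_{f(j)})$. The data are $n$ independent copies of $Y$.

### 2.2 Parameter Estimation

Put $c_{ij}=C_{f(i)f(j)}$ and $s_{ij}=\lambda_i\lambda_jc_{ij}$. The tetrachoric estimate $\hat s_{ij}$ has influence function
$$\psi_{ij}=\frac{Y_iY_j-\mathrm EY_iY_j-A_{ij}(Y_i-\mathrm EY_i)-A_{ji}(Y_j-\mathrm EY_j)}{\phi_2(\tau_i,\tau_j;s_{ij})},\tag{1}$$
where $A_{ij}=P(Z_j>\tau_j\mid Z_i=\tau_i)$ and $\phi_2$ is the bivariate normal density. DWLS minimizes $\sum_{i<j}\hat w_{ij}(\hat s_{ij}-s_{ij})^2$, where $\hat w_{ij}$ consistently estimates $w_{ij}=1/\mathrm E\psi_{ij}^2$ (Muthén, 1978; Muthén et al., 1997).

We use only that $w_{ij}=w(\xi_i,\xi_j,c_{ij})$ for a smooth positive function $w$ on $\Xi^2\times[-1,1]$ that is symmetric in the two items. All results thus also hold for unweighted least squares.

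BGCF combines a prior on $(\Lambda,C)$ with the extended rank likelihood $P(\boldsymbol Z\in\mathcal D(\boldsymbol Y)\mid\Lambda,C)$ of Hoff (2007). For binary data, this is the probability that in each column the latent values of the zeros lie below those of the ones. The first loading of each factor is taken to be positive. By the BGCF estimate we mean the exact posterior mean.

### 2.3 Related Work

Estimation from bivariate tables goes back to Christoffersson (1975) and Muthén (1978). Maydeu-Olivares and Joe (2005) studied estimators based on margins up to order $r$ and computed high efficiencies for short tests. Forero and Maydeu-Olivares (2009) found mostly negligible differences from maximum likelihood across 324 simulated conditions. Cox and Reid (2004) showed that the efficiency of pairwise likelihood can decline with the dimension in symmetric models.

On the full-information side, Murray et al. (2013) proved posterior consistency for copula factor models. Hoff and Basu (2026) proved that the extended rank likelihood is efficient in binary regression. Cui and Xu (2026) developed asymptotic theory for marginal maximum likelihood with many items. We know of no earlier result that gives the order of the loss of DWLS.

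## 3 Theoretical Analysis

In this section, we define the loss and determine its order, first for well-separated factors and then for highly correlated ones.

We use the coordinates $\theta=(\alpha,b,C)$, where $\alpha_j=\log a_j$ is a function of $\lambda_j$ alone. Let $I$ be the Fisher information of one response pattern, and put $V(u)=u^TI^{-1}u$. The gradient of a function of $(\Lambda,C)$ has no $b$-component, and we write it as $u=(u_\alpha,u_C)$. Let $V_{\rm D}(u)$ be the asymptotic variance of $\sqrt n\,u^T(\hat\theta-\theta)$ under DWLS.

**Proposition 1 (Variance of BGCF).** *In a regular model, suppose that the prior has a continuous positive density near the true $(\Lambda,C)$. Then the BGCF estimate satisfies $\sqrt n\,u^T(\hat\theta-\theta)\to\mathcal N(0,V(u))$ for every $u=(u_\alpha,u_C)$.*

This auxiliary fact adapts an argument of Hoff and Basu (2026). It shows that the following quantity compares DWLS with both BGCF and full maximum likelihood.

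**Definition 2 (Efficiency Loss).** The loss of DWLS is $L=\sup V_{\rm D}(u)/V(u)$, where the supremum is over nonzero $u=(u_\alpha,u_C)$.

The loss is at least one and does not depend on how $(\Lambda,C)$ is parametrized. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$ and $w$, unless stated otherwise.

**Heterogeneous items.** Let $\bar\xi_q$ be the average item of factor $q$, let $\gamma$ be the smallest eigenvalue of $C$, and put
$$H=\sum_{j=1}^p|\xi_j-\bar\xi_{f(j)}|^2 .$$

**Theorem 1 (Order of the Loss).** *Every regular model satisfies*
$$L\lesssim H+\min(p,1/\gamma)^2.$$
*Every regular model with $\gamma\ge\kappa$ satisfies*
$$L\asymp1+H.$$

The reason is that the $n$ realized factor scores deviate from normality by order $n^{-1/2}$. This deviation moves all tetrachoric correlations together, so it does not average out over items. For identical items it only changes the scale of the factor, which no method estimates more precisely. For different items it also enters comparisons between loadings. The main work is to show that no arrangement of the items makes this effect cancel.

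**Highly correlated factors.** Now let $k=2$, with interfactor correlation $c\in[0,1)$, so that $\gamma=1-c$. We write $V(c)$ and $V_{\rm D}(c)$ for the variances of the two estimates of $c$, with all other parameters unknown.

Put $v(\xi)=(a^2,ab)$. A finite set $S\subset\Xi$ is in *general position* if the sums $v(\xi)+v(\zeta)$ are distinct for distinct unordered pairs from $S$, with repetition allowed. Every two-point set qualifies, and every finite set does after an arbitrarily small perturbation.

**Theorem 2 (Interfactor Correlation).** *Consider regular two-factor models with $c\in[0,1)$.*

*(a) For all items, $V(c)\asymp(1-c+1/p)^2$ and $V_{\rm D}(c)\lesssim1$.*

*(b) Let $S_1,S_2\subset\Xi$ be disjoint nonempty finite sets whose union is in general position. There is an $\varepsilon>0$, independent of $p$ and $c$, such that $V_{\rm D}(c)\ge\varepsilon$ whenever*
$$\frac1p\sum_j\operatorname{dist}(\xi_j,S_{f(j)})^2\le\varepsilon^2 .$$

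The condition in (b) holds when the item distributions $\nu_1,\nu_2$ of the two factors satisfy $\int\operatorname{dist}(\xi,S_q)^2d\nu_q<\varepsilon^2$. As $S_1,S_2$ vary, these pairs form an open dense set in the weak topology. On this set the loss for $c$ has order $\min\{p,1/(1-c)\}^2$, with locally uniform constants.

**Corollary 1 (Worst Case).** *Let $p\ge6$ and $\gamma_0\in(0,1]$. Over regular models with $p$ items and $\gamma\ge\gamma_0$,*
$$\sup L\asymp p+\min(p,1/\gamma_0)^2.$$

The upper bound follows from Theorem 1 and $H\lesssim p$. For the lower bound, divide the items as evenly as possible between two fixed types. Placing all of them on one factor gives order $p$ by Theorem 1. Placing the two types on two factors with $c=1-\gamma_0$ gives the second term by Theorem 2.

**Other limited-information estimators.** In the last example, neither a full weight matrix nor margins of a higher fixed order can restore the rate.

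**Theorem 3 (Marginal Tables of Fixed Order).** *Fix an integer $r\ge2$ and distinct $\xi,\zeta\in\Xi$. Consider regular two-factor models in which all items of the first factor equal $\xi$ and all items of the second equal $\zeta$. There is an $\varepsilon>0$, independent of $p$ and $c\in[0,1)$, such that every estimator $\hat c_n$ computed from the marginal tables of at most $r$ items satisfies*
$$\liminf_{n\to\infty}\ \max_{c'\in\{c,\ c+\varepsilon/\sqrt n\}}P_{c'}\big(\sqrt n\,|\hat c_n-c'|\ge\varepsilon/2\big)\ge\frac13 .$$
*This holds even if the item parameters are known.*

## 4 Examples

Both examples use the loading 0.7 of Cui et al. (2018). Half of the $p$ items are easy, with threshold $-1$, and half are hard, with threshold $1$.

**One factor.** Suppose we ask whether the easy and the hard items have the same average loading. The difference of the two averages has asymptotic variance of order $1/p$ under BGCF and of order 1 under DWLS. This follows from (3), (4) and Lemma 2 below. By symmetry, the contrast in (4) can be taken to be the difference between the two halves.

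**Two factors.** Suppose the easy and the hard items measure two factors with $c=1-1/p$, as when one asks whether two subtests measure the same trait. The asymptotic standard error of $\hat c$ has order $1/(p\sqrt n)$ under BGCF and $1/\sqrt n$ under DWLS. DWLS thus needs of order $p^2$ times as many respondents for the same asymptotic precision.

## 5 Summary and Discussion

We determined the order of the advantage of BGCF over DWLS in regular binary models. For well-separated factors, the advantage is bounded exactly when the total item heterogeneity is bounded. For highly correlated factors, it can reach order $p^2$ and no more.

The loss for any single loading is always bounded, by Lemmas 1 and 2. The loss in Theorem 1 appears in contrasts that pool many loadings, so a simulation that reports errors loading by loading can miss it.

The results have three limitations. They let $n\to\infty$ for each $p$ and concern the exact posterior, so they do not address small samples or the convergence of a Gibbs sampler. The constants in the lower bounds come from compactness, so they give no numerical loss for a particular test. Finally, we have not treated more than two categories or missing values. The lower bound in Theorem 1 uses the positive coefficient of $Y_iY_j$ in (1), and an extension to polychoric correlations would need a substitute for it.

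## Appendix A: Proof of Theorem 1

We first linearize DWLS. For $x=(x_\alpha,x_C)$, with $x_{qq}=0$, the derivative of $(s_{ij})$ in the direction $x$ is
$$(\Delta x)_{ij}=s_{ij}(\sigma_i^2x_i+\sigma_j^2x_j)+\lambda_i\lambda_jx_{f(i)f(j)}.$$
Let $\langle y,y'\rangle=\sum_{i<j}w_{ij}y_{ij}y'_{ij}$, with norm $\|\cdot\|$. The influence function of DWLS is the minimizer $X$ of $\|\psi-\Delta x\|$, and $V_{\rm D}(u)=\mathrm E(u^TX)^2$.

Put $\Psi=\mathrm E[\psi\mid\eta]$ and $\tilde X=\mathrm E[X\mid\eta]$. The normal equations give
$$\langle\Delta d,\Psi\rangle=\langle\Delta d,\Delta\tilde X\rangle\quad\text{for all }d.\tag{2}$$
The entry $\Psi_{ij}$ is (1) with $Y_i,Y_j$ replaced by $m_i,m_j$. It is a smooth function of $(\xi_i,\xi_j,c_{ij},\eta_{f(i)},\eta_{f(j)})$ with bounded derivatives, since $|s_{ij}|\le(1-\kappa)^2$.

Let $1_q$ be the direction that is one on the $\alpha$-coordinates of factor $q$ and zero elsewhere. Call $u$ a *contrast* if $u_C=0$ and $u^T1_q=0$ for all $q$. Put $\rho=\gamma+1/p$, so that $1/\rho\asymp\min(p,1/\gamma)$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. The three lemmas used below follow the proof.

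**Proof of the upper bound.** By Lemma 1, $u^TX=\sum g_{ij}\psi_{ij}$ with $\sum g_{ij}^2\lesssim|u|^2/p$. Given $\eta$, terms belonging to disjoint pairs are independent, and each pair meets fewer than $2p$ pairs. Hence $\operatorname{Var}(u^TX\mid\eta)\lesssim|u|^2$.

To bound $\tilde X$, replace each item by the average item of its factor. Denote the resulting quantities by $w^\circ,\Delta^\circ,\Psi^\circ,\tilde X^\circ$. By symmetry and uniqueness, $\tilde X^\circ_\alpha$ is constant within factors. By Lemma 1, $\tilde X^\circ$ has bounded entries. Put
$$x=\tilde X-\tilde X^\circ,\qquad R=\Psi-\Delta\tilde X^\circ,\qquad R^\circ=\Psi^\circ-\Delta^\circ\tilde X^\circ.$$
The normal equations of the two models give
$$\|\Delta x\|^2=\sum_{i<j}\big\{w_{ij}R_{ij}(\Delta x)_{ij}-w^\circ_{ij}R^\circ_{ij}(\Delta^\circ x)_{ij}\big\}.$$
With $\delta_i=|\xi_i-\bar\xi_{f(i)}|$, each summand is $\lesssim(\delta_i+\delta_j)(|x_i|+|x_j|+|x_{f(i)f(j)}|)$ in absolute value. The Cauchy–Schwarz inequality and Lemma 1 give $\|\Delta x\|^2\lesssim\sqrt{pH}\,\|\Delta x\|$. Thus $|x_\alpha|^2\lesssim H$ and $|x_C|^2\lesssim H/p\lesssim1$. Altogether,
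$$V_{\rm D}(u)\lesssim(1+H)|u_\alpha|^2+\sum_q(u^T1_q)^2+|u_C|^2.\tag{3}$$
Comparison with Lemma 2(a) gives $L\lesssim H+\rho^{-2}$. ∎

**Proof of the lower bound.** Let $\gamma\ge\kappa$. We claim that, whenever $H$ exceeds a constant, some nonzero contrast satisfies
$$\mathrm E(u^T\tilde X)^2\gtrsim H|u|^2.\tag{4}$$
This suffices, because $V_{\rm D}(u)\ge\mathrm E(u^T\tilde X)^2$, because $V(u)\lesssim|u|^2$ by Lemma 2(b), and because $L\ge1$.

Suppose that the claim fails. Then there is a sequence of models with $H\to\infty$ along which $\mathrm E(u^T\tilde X)^2=o(H)|u|^2$ uniformly over contrasts. Necessarily $p\to\infty$, and we index the sequence by $p$.

Choose a factor $q$ that contributes at least $\kappa H$ to $H$. Let $\nu_p$ be the empirical distribution of its items and $\operatorname{var}(\nu_p)$ its total variance. Then $p_q\operatorname{var}(\nu_p)\ge\kappa H$.

*Step 1: A family of contrasts.* Let $\mathcal A$ be the span of the $C$-coordinates and the vectors $1_{q'}$, $q'\ne q$. For an item $i$ of factor $q$, let $e_i$ be its $\alpha$-coordinate vector. Choose $d_i\in e_i+\mathcal A$ so that $\Delta d_i$ is orthogonal to $\Delta\mathcal A$. For coefficients $\beta=(\beta_i)$, put
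$$d=\sum_i\beta_id_i,\qquad u^Tx=p^{-1}\langle\Delta d,\Delta x\rangle\ \text{ for all }x.$$
Then $u$ is a contrast as soon as $\beta$ satisfies the single linear constraint
$$\langle\Delta d,\Delta1_q\rangle=0.\tag{5}$$
Projection does not increase the norm, so $\|\Delta d\|\lesssim\sqrt p\,|\beta|$ by Lemma 1. Under (5), taking $x=u$ gives $|u|\lesssim|\beta|$. By (2),
$$u^T\tilde X=\sum_i\beta_i\,p^{-1}\langle\Delta d_i,\Psi\rangle .$$

In $p^{-1}\langle\Delta d_i,\Psi\rangle$, set $\eta_q=t$ and average the other factors over $[0,1]^{k-1}$. Call the result $F_p(\xi_i)(t)$. Since $\gamma\ge\kappa$, the density of $\eta$ is bounded below on $[0,1]^k$. Jensen's inequality gives
$$\mathrm E(u^T\tilde X)^2\gtrsim\Big\|\sum_i\beta_iF_p(\xi_i)\Big\|_{L^2[0,1]}^2.\tag{6}$$

*Step 2: The form of $F_p$.* Arrays in $\Delta\mathcal A$ vanish on pairs within factor $q$. By Lemma 1, the images under $\Delta$ of the natural basis of $\mathcal A$ have a Gram matrix with eigenvalues $\asymp p^2$. Their inner products with $\Delta e_i$ are sums of at most $p$ smooth functions of $\xi_i$. Hence the coefficients of $d_i-e_i$ in this basis are $p^{-1}$ times functions of $\xi_i$ with bounded $C^2$ norm.

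It follows that products of two response curves of factor $q$ enter $F_p(\xi_i)$ only through $p^{-1}\sum_{j\ne i}w_{ij}s_{ij}\sigma_i^2\Psi_{ij}$. Adding the term $j=i$ changes $F_p$ by $O(1/p)$ in $C^2$ norm. Up to this error, $F_p$ has the form
$$F(\xi)=m_\xi\int K(\xi,\zeta)m_\zeta\,d\nu(\zeta)+h_0(\xi)+h_1(\xi)m_\xi+\int h_2(\xi,\zeta)m_\zeta\,d\nu(\zeta),\tag{7}$$
with $\nu=\nu_p$. The functions $K,h_0,h_1,h_2$ have bounded $C^2$ norms, and
$$K(\xi_i,\xi_j)=\frac{p_q}{p}\,\frac{w_{ij}\lambda_i\lambda_j\sigma_i^2}{\phi_2(\tau_i,\tau_j;\lambda_i\lambda_j)}\asymp1.$$
Pass to a subsequence along which $\nu_p\to\nu$ weakly and these four functions converge in $C^1$. Then $F_p\to F$ in $C^1(\Xi;L^2[0,1])$, where $F$ has the form (7) with $K>0$. From here on, constants may depend on this subsequence.

*Step 3: Nondegeneracy.* Let $G_p(\xi)\in\mathbb R^N$ collect the first $N$ coefficients of $F_p(\xi)$ in an orthonormal basis of $L^2[0,1]$. We show that, for some fixed $N$ and all large $p$,
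$$\iint|G_p(\xi)\wedge G_p(\zeta)|^2\,d\nu_p(\xi)\,d\nu_p(\zeta)\gtrsim\operatorname{var}(\nu_p).\tag{8}$$

If $\nu$ is not a point mass, Lemma 3(a) gives two support points at which the values of $F$ are linearly independent. For large $N$, the left side of (8) then has a positive limit, while the right side is bounded.

Suppose instead that $\nu$ is the point mass at $\xi_0$. By Lemma 3(b), $F(\xi_0)$ and its two partial derivatives are independent, and so are their truncations for large $N$. Use the identity
$$G_p(\xi)\wedge G_p(\zeta)=(G_p(\xi)-G_p(\zeta))\wedge G_p(\zeta)$$
and the convergence in $C^1$. They give
$$|G_p(\xi)\wedge G_p(\zeta)|\gtrsim|\xi-\zeta|\tag{9}$$
for large $p$ and all $\xi,\zeta$ in a convex open neighborhood $U_0$ of $\xi_0$ in $\Xi$.

For $\xi\notin U_0$, Lemma 3(b) says that $F(\xi)$ and $F(\xi_0)$ are independent. By compactness, after increasing $N$, (9) holds for all $\xi\in\Xi$ and all $\zeta$ in a smaller neighborhood $U$ of $\xi_0$. Since $\nu_p(U)\to1$ and $\int|\xi-\zeta|^2d\nu_p(\xi)\ge\operatorname{var}(\nu_p)$, (8) follows.

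*Step 4: Conclusion.* The left side of (8) is twice the sum of the principal $2\times2$ minors of $\int G_pG_p^Td\nu_p$. This matrix has bounded entries. Hence one of its principal $2\times2$ blocks has smallest eigenvalue $\gtrsim\operatorname{var}(\nu_p)$.

In the span of the two corresponding basis functions, choose a unit vector $g$ such that $\beta_i=\int_0^1F_p(\xi_i)g$ satisfies (5). This is possible because (5) is one homogeneous linear equation. Then
$$|\beta|^2\gtrsim p_q\operatorname{var}(\nu_p)\gtrsim H,\qquad\Big\|\sum_i\beta_iF_p(\xi_i)\Big\|_{L^2[0,1]}\ge\sum_i\beta_i\int_0^1F_p(\xi_i)g=|\beta|^2.$$
By (6), $\mathrm E(u^T\tilde X)^2\gtrsim|\beta|^4\gtrsim H|u|^2$, and $u\ne0$. This is a contradiction. ∎

**Lemma 1 (Least Squares).** *In a regular model, $\|\Delta x\|^2\asymp p|x_\alpha|^2+p^2|x_C|^2$. If $x$ minimizes $\|y-\Delta x\|$, then $u^Tx=\sum g_{ij}y_{ij}$, where $g$ does not depend on $y$ and*
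$$\sum g_{ij}^2\lesssim|u_\alpha|^2/p+|u_C|^2/p^2.$$
*If the entries of $y$ are $\lesssim1$ in absolute value, so are those of $x$.*

*Proof.* The upper bound on $\|\Delta x\|^2$ is immediate. Within factor $q$, we have
$$\sum_{i<j}(z_i+z_j)^2=(p_q-2)\sum_iz_i^2+\Big(\sum_iz_i\Big)^2.$$
Taking $z_i=\sigma_i^2x_i$ gives $p|x_\alpha|^2\lesssim\|\Delta x\|^2$. The pairs across factors then give $p^2|x_C|^2\lesssim\|\Delta x\|^2+p|x_\alpha|^2$.

The minimizer is linear in $y$ and satisfies $\|\Delta x\|\le\|y\|$, so the bound on $g$ follows by duality. If $y$ is bounded, then $|x_\alpha|\lesssim\sqrt p$ and $|x_C|\lesssim1$. In the normal equation for $x_i$, the coefficient of $x_i$ is $\gtrsim p$. The other terms total $\lesssim p+|x_\alpha|_1+p|x_C|\lesssim p$. ∎

**Lemma 2 (Full Information).** *In a regular model, the following hold.*

*(a) $V(u)\gtrsim|u_\alpha|^2+\rho\sum_q(u^T1_q)^2+\rho^2|u_C|^2$.*

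*(b) $V(u)\lesssim|u|^2$ for every contrast $u$.*

*Proof.* (a) We have $V(u)\ge(u^Td)^2/d^TId$ for every direction $d$, and revealing latent variables can only increase $d^TId$. We use three kinds of direction.

- If $d$ changes only $\alpha$, reveal $\eta$. The items are then independent, each with bounded information, so $d^TId\lesssim|d|^2$. Take $d=u_\alpha$.
- The direction $d=1_q$ amounts to rescaling $\eta_q$. The information in $\eta$ about this scale is $1+(C^{-1})_{qq}\le1+1/\gamma$. Together with the previous bound, this gives $d^TId\lesssim1/\rho$.
- If $d$ changes only $C$, note that $D^*=\operatorname{diag}(\sigma_j^2)-(\kappa/p)\Lambda\Lambda^T$ is positive semidefinite. So $Z$ has the law of $\Lambda\eta^*+\epsilon^*$, with independent $\eta^*\sim\mathcal N(0,C+(\kappa/p)\mathrm{Id})$ and $\epsilon^*\sim\mathcal N(0,D^*)$. Revealing $\eta^*$ gives $d^TId\lesssim|d|^2/\rho^2$. Take $d=u_C$.

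Averaging these at most $k+2$ lower bounds proves (a).

(b) The function $\sqrt V$ is a norm. For any fixed statistic $T(Y)$, the information inequality states that
$$V(\nabla_\theta\mathrm ET)\le\operatorname{Var}T.\tag{10}$$
For three items of one factor, $\lambda_i^2=s_{ij}s_{il}/s_{jl}$, and in general $c_{ij}=s_{ij}/(\lambda_i\lambda_j)$. So each coordinate of $\theta$ is a function, with bounded gradient, of the cell probabilities of at most six items. By (10), each coordinate has $V\lesssim1$. Therefore
$$V(u')\lesssim|u'|_1^2\quad\text{for all }u',\text{ including those with a $b$-component}.\tag{11}$$

By the triangle inequality, we may assume that $u$ is supported on one factor. Write $\eta$ for that factor, $\bar Y$ for the mean of its items, and $\mu(t)$ for the mean of their response curves. Fix a smooth odd function $\omega$, supported in $[-1,1]$, with $\mathrm E[\eta\,\omega(\eta)]=1$. Define $A_j$ and $B_j$ on $[0,1]$ by
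$$A_j(\mu(t))=\frac{\omega(t)}{m_{\xi_j}'(t)},\qquad B_j(\mu(t))=A_j(\mu(t))\,m_{\xi_j}(t),$$
with value zero at the endpoints. Their derivatives of each order are uniformly bounded. Keeping these functions fixed at the true parameter, put
$$T=\sum_ju_j\{A_j(\bar Y)Y_j-B_j(\bar Y)\}.$$
With $\mu=\mu(\eta)$, we have $T=\sum_ju_jA_j(\mu)(Y_j-m_j)+O(|u|_1|\bar Y-\mu|)$. Hence $\mathrm ET^2\lesssim|u|^2+|u|_1^2/p\lesssim|u|^2$.

Differentiating the definition of $B_j$ gives $A_j'(\mu)m_j-B_j'(\mu)=-\omega(\eta)/\mu'(\eta)$, which does not depend on $j$. Now $\mathrm E[T\mid\eta]$ is affine in each success probability $m_i$. Its slope is the expected change of $T$ when $Y_i$ is switched from 0 to 1. By Taylor's formula, this slope is
$$u_iA_i(\mu)+\frac1{p_q}\sum_ju_j\{A_j'(\mu)m_j-B_j'(\mu)\}+O\big(|u_i|p^{-1/2}+|u|_1p^{-3/2}\big).$$
The middle term vanishes because $\sum_ju_j=0$.

Finally, $\partial m_i/\partial\alpha_i=\eta\,m_{\xi_i}'(\eta)$ and $\partial m_i/\partial b_i=-m_{\xi_i}'(\eta)/a_i$. Since $\mathrm E[\eta\,\omega]=1$ and $\mathrm E\omega=0$, we obtain $\nabla\mathrm ET=u+u'$ with $|u'|_1\lesssim|u|_1p^{-1/2}\le|u|$. Now (10) and (11) give $V(u)\lesssim|u|^2$. ∎

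The last lemma uses three classical facts. For an entire function $h$, put
$$\mathcal T(h)=\limsup_{y\to\infty}2y^{-2}\log|h(iy)|.$$

- **(F1)** By Mills' ratio, as $t\to-\infty$, a product of $l$ response curves is asymptotic to a positive constant times $|t|^{-l}e^{-At^2/2+Bt}$. Here $(A,B)$ is the sum of their vectors $v(\xi)$. Products with distinct triples $(l,A,B)$ are therefore linearly independent.
- **(F2)** As $y\to\infty$, we have $\log|m_\xi(iy)|=a^2y^2/2+O(\log y)$, uniformly in $\xi\in\Xi$. This is the same expansion on the imaginary axis.
- **(F3)** Let $h$ be entire with $\log|h(z)|\le O(1+|z|^2)$. If $|h(t)|\le e^{-At^2/2+o(t^2)}$ as $t\to-\infty$, for some $A>\mathcal T(h)$, then $h\equiv0$. Indeed, the indicator $\iota(\varphi)=\limsup_{R\to\infty}R^{-2}\log|h(Re^{i\varphi})|$ of a nonzero such function satisfies $\iota(\pi/2)+\iota(\pi)\ge0$ (Levin, 1996, Lecture 8).

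**Lemma 3 (No Cancellation).** *Let $F$ have the form (7), with $\nu$ a probability measure on $\Xi$, with $C^1$ coefficient functions, and with $K>0$.*

*(a) If $\nu$ is not a point mass, then $F(\xi)$ and $F(\zeta)$ are linearly independent for some $\xi,\zeta$ in its support.*

*(b) If $\nu$ is the point mass at $\xi_0$, then $F(\xi)$ and $F(\xi_0)$ are linearly independent for every $\xi\ne\xi_0$. Moreover, $F(\xi_0)$ and its two partial derivatives are linearly independent.*

*Proof.* All functions of $t$ involved are entire, so a linear relation on $[0,1]$ holds on $\mathbb C$. Write $F(\xi)=m_\xi M_\xi+\ell_\xi$, where $M_\xi=\int K(\xi,\zeta)m_\zeta\,d\nu(\zeta)$.

(a) Let $a_-$ and $a_+$ be the smallest and largest slopes on the support, and let $\xi$ be a support point with slope $a_+$. By (F2), $\mathcal T(\ell_\zeta)\le a_+^2$ for every support point $\zeta$.

*Case 1: Another support point $\zeta$ has a slope $a$ with $a^2+a_-^2>a_+^2$.* Suppose that $xF(\xi)+x'F(\zeta)=0$, and put $h=x\,m_\xi M_\xi+x'm_\zeta M_\zeta$. Since $h=-x\ell_\xi-x'\ell_\zeta$, we have $\mathcal T(h)\le a_+^2$. On the other hand,
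$$|h(t)|\le e^{-(a^2+a_-^2)t^2/2+O(|t|)}\quad\text{as }t\to-\infty.$$
By (F3), $h\equiv0$. Both products are positive on the real line, so $x$ and $x'$ are both zero or both nonzero. In the latter case $m_\xi/m_\zeta$ is a constant multiple of $M_\zeta/M_\xi$. This ratio is bounded above and away from zero on the real line, because $K$ is. That contradicts (F1).

*Case 2: All other support points have squared slope at most $a_+^2-a_-^2$.* Then $\xi$ is isolated in the support, so it is an atom. By (F2), its term dominates every $M_\zeta$ on the imaginary axis. Hence $\mathcal T(F(\xi))=2a_+^2$, while $\mathcal T(F(\zeta))=a^2+a_+^2$ for any other support point $\zeta$ with slope $a$. These values are finite and different, so the two functions are independent.

(b) Put $m_0=m_{\xi_0}$. By (F1), the functions $1,m_\xi,m_0,m_\xi m_0,m_0^2$ are linearly independent. The first assertion follows, because $F(\xi)$ has a nonzero coefficient on $m_\xi m_0$, while $F(\xi_0)$ has none and has a nonzero coefficient on $m_0^2$.

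For the second assertion, let a dot denote a directional derivative at $\xi_0$, so that $\dot m(t)=(\dot at-\dot b)\phi(a_0t-b_0)$. Suppose that $xF(\xi_0)+\dot F=0$. Then, for some constant $x'$, the function
$$h=m_0\{K(\xi_0,\xi_0)\dot m+x'm_0\}$$
is a linear combination of $1,m_0,\dot m$. So $\mathcal T(h)\le a_0^2$, and (F3) with $A=2a_0^2$ gives $h\equiv0$. Letting $t\to+\infty$ gives $x'=0$. Hence $\dot m=0$, the direction is zero, and $x=0$. ∎

## Appendix B: Proofs of Theorems 2 and 3

We use the identity of Price (1958): if $h$ is smooth with bounded derivatives, then
$$\partial_c\,\mathrm Eh(\eta_1,\eta_2)=\mathrm E\,\partial_1\partial_2h(\eta_1,\eta_2).\tag{12}$$

**Proof of Theorem 2.** (a) Here $\rho=1-c+1/p$. Lemma 2(a) gives $V(c)\gtrsim\rho^2$, and (3) gives $V_{\rm D}(c)\lesssim1$. It remains to prove $V(c)\lesssim\rho^2$. By (11), we may assume that $\rho$ is below a small constant.

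Let $\bar Y_q$ and $\mu_q$ be the mean item and the mean response curve of factor $q$. With $\omega$ as in Lemma 2, define
$$h(\mu_1(t),y)=\omega(t)^2\{y-\mu_2(t)\}^2,\qquad T=h(\bar Y_1,\bar Y_2).$$
The function $h(x,y)$ is kept fixed at the true parameter and has bounded derivatives of each order on $[0,1]^2$. It is the square of a Lipschitz function that vanishes at $(\mu_1(\eta_1),\mu_2(\eta_1))$. Hence
$$\mathrm ET^2\lesssim\mathrm E\big(|\eta_1-\eta_2|+|\bar Y_1-\mu_1(\eta_1)|+|\bar Y_2-\mu_2(\eta_2)|\big)^4\lesssim\rho^2.$$

Take an item $i$ of factor 1 and an item $j$ of factor 2. Switching responses as in Lemma 2 gives
$$\frac{\partial\,\mathrm E[T\mid\eta]}{\partial m_i}=\frac{h_x+O(1/p)}{p_1},\qquad\frac{\partial^2\,\mathrm E[T\mid\eta]}{\partial m_i\,\partial m_j}=\frac{h_{xy}+O(1/p)}{p_1p_2},$$
with $h_x$ and $h_{xy}$ evaluated at $(\mu_1(\eta_1),\mu_2(\eta_2))$. The errors are $O(1/p)$ because, after fixing one response, $\bar Y_q-\mu_q(\eta_q)$ has conditional mean and variance $O(1/p)$.

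The product of $h_x$ with $\partial m_i/\partial\alpha_i$ or $\partial m_i/\partial b_i$ has bounded second derivatives in $\eta$ and vanishes when $\eta_1=\eta_2$. The difference $\eta_1-\eta_2$ is centered, has variance $2(1-c)$, and is independent of $\eta_1+\eta_2$. A Taylor expansion in this difference shows that the product has expectation $O(1-c)$. The same argument applies to the items of factor 2, with $h_y$ in place of $h_x$. So the item components of $\nabla\mathrm ET$ have $\ell^1$ norm $O(\rho)$.

By (12), the remaining component is
$$\partial_c\mathrm ET=\mathrm E[h_{xy}\,\mu_1'(\eta_1)\mu_2'(\eta_2)]+O(1/p)=-2\,\mathrm E[\omega(\eta_1)^2\mu_2'(\eta_1)^2]+O(\sqrt\rho).$$
Its absolute value is $\gtrsim1$ for small $\rho$. Now (10), (11) and the triangle inequality give $V(c)\lesssim\rho^2$.

(b) By Lemma 1, the $c$-component of $X$ is $X_c=\sum g_{ij}\psi_{ij}$ with $\sum g_{ij}^2\lesssim p^{-2}$. Least squares applied to the array $\partial s/\partial c$ returns the $c$-coordinate vector. Therefore
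$$\sum_{i<j:\,f(i)\ne f(j)}g_{ij}\lambda_i\lambda_j=1.\tag{13}$$
Put $\delta_j=\operatorname{dist}(\xi_j,S_{f(j)})$. The Cauchy–Schwarz inequality gives $\sum|g_{ij}|\lesssim1$ and $\sum|g_{ij}|(\delta_i+\delta_j)\lesssim\varepsilon$.

In $\tilde X_c=\sum g_{ij}\Psi_{ij}$, keep $g$ fixed. Replace each item by a nearest point of $S_{f(j)}$, replace $c$ by 1, and replace $\eta_2$ by $\eta_1$. The result $Q(\eta_1)$ satisfies
$$\{\mathrm E(\tilde X_c-Q(\eta_1))^2\}^{1/2}\lesssim\varepsilon+\sqrt{1-c}.$$

The function $Q$ is a polynomial of degree at most two in the curves $m_\xi$, $\xi\in S_1\cup S_2$. Its monomials are linearly independent, by (F1) and general position. For $\xi\in S_1$ and $\zeta\in S_2$, the coefficient of $m_\xi m_\zeta$ is a fixed positive multiple of the sum $G_{\xi\zeta}$ of the corresponding $g_{ij}$. By (13),
$$\sum_{\xi\in S_1,\,\zeta\in S_2}G_{\xi\zeta}\lambda_\xi\lambda_\zeta=1+O(\varepsilon).$$
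For small $\varepsilon$, some coefficient of $Q$ is thus bounded away from zero. Hence $\mathrm EQ(\eta_1)^2\ge\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\kappa,S_1,S_2$.

It follows that $V_{\rm D}(c)\ge\mathrm E\tilde X_c^2\ge\varepsilon_0/4$ whenever $\varepsilon$ and $1-c$ are below some constant $\varepsilon_1>0$. If $1-c\ge\varepsilon_1$, then $V_{\rm D}(c)\ge V(c)\gtrsim\varepsilon_1^2$. Taking $\varepsilon$ small enough proves (b). ∎

**Proof of Theorem 3.** Constants here may depend on $r,\xi,\zeta$. Let $\pi$ be the distribution of $Y$ and let $U$ be the score for $c$. Let $T$ be the projection of $U$ in $L^2(\pi)$ onto the polynomials in $Y$ of degree at most $r$. Then $\mathrm ET=0$, and
$$\mathrm E[T\mid\eta]=Q(m_\xi(\eta_1),m_\zeta(\eta_2))$$
for a polynomial $Q$ of degree at most $r$. Let $|Q|$ be the norm of its coefficient vector.

For any nonzero such polynomial, $\mathrm EQ(m_\xi(\eta_1),m_\zeta(\eta_2))^2$ is positive for all $c\in[0,1]$. For $c<1$ this holds because $\eta$ has a positive density, and for $c=1$ it follows from (F1). By continuity and compactness, $|Q|^2\lesssim\mathrm ET^2$, uniformly in $p$ and $c$. Keeping $T$ fixed and using (12),
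$$\mathrm ET^2=\mathrm E[TU]=\partial_c\mathrm ET\lesssim|Q|\lesssim(\mathrm ET^2)^{1/2}.$$
Thus $\mathrm ET^2\le J$ for a constant $J$ independent of $p$ and $c$.

Now fix $p$ and $c$. The vector $\pi(U-T)$, indexed by $\{0,1\}^p$, has total zero and zero margins of order at most $r$. Such vectors form a subspace defined by integer equations. This subspace therefore contains integer vectors
$$z_n=\varepsilon\sqrt n\,\pi(U-T)+O(1).$$

Let $N$ be multinomial with $n$ trials and probabilities $\pi(1+\varepsilon T/\sqrt n)$. Let $N'$ be the full table of the data under $c+\varepsilon/\sqrt n$. The means of $N+z_n$ and $N'$ differ by $O(1)$. By Stirling's formula, the ratio of their probability mass functions tends to one, uniformly on tables within any fixed multiple of $\sqrt n$ of $n\pi$. Both laws concentrate at that scale, so their total variation distance tends to zero.

The tables $N$ and $N+z_n$ have the same margins of order at most $r$. The $\chi^2$ divergence of the law of $N$ from the law of the full table under $c$ is
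$$(1+\varepsilon^2\mathrm ET^2/n)^n-1\le e^{\varepsilon^2J}-1.$$
So the laws of the marginal tables under $c$ and $c+\varepsilon/\sqrt n$ are within total variation distance $\frac12(e^{\varepsilon^2J}-1)^{1/2}+o(1)$. Choose $\varepsilon$ to make the first term at most $1/3$. The two events $\{\sqrt n|\hat c_n-c'|<\varepsilon/2\}$ are disjoint, so the two error probabilities sum to at least $2/3-o(1)$. ∎

## Appendix C: Proof of Proposition 1

Here $p$ is fixed. Write $\vartheta=(\Lambda,C)$, let $\pi_{\vartheta,\tau}$ be the distribution of $Y$, and let $N$ be the observed table. As in Hoff and Basu (2026), we express the rank likelihood as an integral over thresholds.

With probability tending to one, every column contains both values. Let $M_j$ be the largest latent value among the zeros of column $j$. The joint posterior of $(\vartheta,M)$ is proportional to
$$\Gamma_n(d\vartheta,d\tau)=\binom nN\,P_\vartheta(\boldsymbol Z\in\mathcal D(\boldsymbol Y),\,M\in d\tau)\,\Pi(d\vartheta),$$
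where $\Pi$ is the prior and $\binom nN$ is the multinomial coefficient. Let $U$ be a small closed ball around the true $(\vartheta,\tau)$.

*Outside $U$.* The map $(\vartheta,\tau)\mapsto\pi_{\vartheta,\tau}$ is continuous on the compact closure of the parameter space, with infinite thresholds allowed. It takes its true value only at the true parameter, by the formulas preceding (11) and the sign convention. So with probability tending to one, $\pi_{\vartheta,\tau}$ is at a fixed positive distance from $N/n$ throughout $U^c$.

The distinct row permutations of $\boldsymbol Y$ give $\binom nN$ disjoint rank events. On each of them $M$ is the same vector of order statistics, and dichotomizing $\boldsymbol Z$ at $M$ produces the table $N$. By exchangeability, $\Gamma_n(U^c)$ is at most the prior average of the probability that, at some threshold vector $\tau$, the empirical table of $\boldsymbol Z$ deviates from $\pi_{\vartheta,\tau}$ by a fixed amount. The uniform deviation inequality for orthants (Vapnik and Chervonenkis, 1971) makes this exponentially small in $n$, uniformly in $\vartheta$.

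*Inside $U$.* Put
$$G_y(s,t)=P_\vartheta(Z_j\le s_j\text{ if }y_j=0,\ Z_j>t_j\text{ if }y_j=1).$$
On the rank event, $M$ has density
$$\partial_{s_1}\cdots\partial_{s_p}\prod_yG_y(s,t)^{N_y}\Big|_{s=t=\tau}=n^p\prod_y\pi_{\vartheta,\tau}(y)^{N_y}\Big\{\prod_j\sum_y\frac{N_y}n\,\partial_{s_j}\log G_y(\tau,\tau)+O(1/n)\Big\}.$$
The expression in braces converges in probability, uniformly on $U$, to a continuous positive function. Integrating over a ball of radius $n^{-1/2}$ around the truth shows that $\Gamma_n(U)$ exceeds a fixed power of $1/n$, with probability tending to one. As $\vartheta$ is bounded, $U^c$ contributes $o_P(n^{-1/2})$ to its posterior mean.

On $U$, the posterior agrees, up to a uniform factor $1+o_P(1)$, with the ordinary posterior in the multinomial model under a fixed continuous positive prior. That model is smooth and identified, and its Fisher information is nonsingular because the parameters are smooth functions of the cell probabilities. The Bernstein–von Mises theorem and its version for Bayes estimators (van der Vaart, 1998, Theorems 10.1 and 10.8) therefore apply. They show that the ordinary posterior has first absolute moment $O_P(n^{-1/2})$ about the truth, and that its mean is asymptotically normal with the inverse Fisher information as covariance. The factor $1+o_P(1)$ changes this mean by $o_P(n^{-1/2})$. The delta method completes the proof. ∎
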